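# An Elementary Identifiability Proof for Acyclic Structural Vector Autoregressions with Independent Non-Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyvärinen, Zhang, Shimizu and Hoyer (2010) showed that a structural vector autoregression is identifiable when its instantaneous effects are acyclic and its disturbances are independent, with at most one of them Gaussian. Their proof rests on the identifiability of independent component analysis (ICA). Here, we give a short proof that assumes no such result. For disturbances of finite variance, which is the setting of the original argument, two competing sets of standardized disturbances are orthogonal mixtures of each other. One triangle inequality, applied in both directions, shows that every disturbance that is really mixed must be Gaussian. No densities, logarithms, Hessians or equality cases are needed. For stationary ergodic data we deduce that the two-stage estimator is consistent when its ICA step globally minimizes a continuous measure of dependence. A separate argument removes all moment assumptions from the identifiability theorem when the disturbances are independent of the past.

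**Keywords:** structural vector autoregression, identifiability, non-Gaussianity, independent component analysis, characteristic functions

## 1. Introduction

Causal analysis of time series has to deal with two kinds of effects. Those that are slow compared with the sampling rate appear at a lag, and those that are fast appear to be instantaneous. A structural vector autoregressive (SVAR) model contains both. Its coefficients can be read as causal effects only if the distribution of the data determines them, and for Gaussian data this fails in general.

The main result of Hyvärinen et al. (2010) is that independent non-Gaussian disturbances and acyclic instantaneous effects make the model identifiable. They prove this in their Section 5.1.2 by showing that a two-stage estimator is consistent, and they allow one Gaussian disturbance in their Section 5.2. The difficult step is delegated to the theory of the linear non-Gaussian acyclic model, LiNGAM (Shimizu et al., 2006). That theory uses the identifiability of ICA (Comon, 1994), which in turn uses the Darmois–Skitovich theorem.

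Here, we replace this chain by one inequality. If two models with finite variances describe the same data, each disturbance of either model is a weighted sum of the disturbances of the other. After the shared disturbances are discarded, all standardized weights are smaller than one in modulus. The deviation of the characteristic functions from the Gaussian one on an interval is then bounded by their deviation on a *shorter* interval. Repeating this shrinks the interval to the origin, where the deviation vanishes.

Section 2 states the theorem and discusses earlier proofs. Sections 3 and 4 contain the whole proof of identifiability. The remaining sections treat consistency for stationary ergodic data (Section 5), interpretation (Section 6) and disturbances without moments (Section 7), followed by a conclusion.

## 2. The Non-Gaussian Structural Vector Autoregressive Model

We begin with the statement to be proved.

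### 2.1 Background and Notation

A random variable is *standardized* if it has mean zero and variance one. A *signed permutation matrix* has exactly one non-zero entry, equal to $\pm1$, in each row and column.

The characteristic function of $y$ is $\varphi_y(s)=E\{\exp(\mathrm{i}sy)\}$. It determines the distribution of $y$ and is multiplicative over independent sums. If $y$ is standardized, then

$$\varphi_y(s)=1-s^2/2+o(s^2)\quad\text{as } s\to0. \tag{1}$$

For complex numbers of modulus at most one, changing one factor at a time gives

$$\Big|\prod_l\alpha_l-\prod_l\beta_l\Big|\le\sum_l|\alpha_l-\beta_l|. \tag{2}$$

Apart from linear algebra, Sections 3 and 4 use only these textbook facts.

### 2.2 Definition of the Model and Main Theorem

The observed $n$-dimensional series starts from $\mathbf x(1-k),\dots,\mathbf x(0)$ and satisfies

$$\mathbf x(t)=\sum_{\tau=0}^k\mathbf B_\tau\mathbf x(t-\tau)+\mathbf e(t),\qquad t\ge1. \tag{3}$$

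The assumptions are as follows.

1. The observations have mean zero and finite variances. For each $t$, the disturbances $e_1(t),\dots,e_n(t)$ are mutually independent, non-constant, and uncorrelated with $\mathbf x(t')$ for all $t'<t$.
2. For each $t$, at most one of the $e_i(t)$ is Gaussian.
3. The matrix $\mathbf B_0$ is acyclic, that is, strictly lower-triangular for some numbering of the variables.

Hyvärinen et al. (2010) take the disturbances to be innovations that are independent over time, which makes them uncorrelated with the past. Finite variances are implicit in their likelihood and in their least-squares argument. We do not assume stationarity or the existence of densities, and $k$ may be any upper bound on the order.

**Theorem 1** *Let $\mathbf x(t)$ follow (3) under Assumptions 1–3. Suppose that a process with the same distribution follows (3) with matrices $\mathbf B'_0,\dots,\mathbf B'_k$, where $\mathbf B'_0$ has zero diagonal and Assumption 1 holds. Then $\mathbf B'_\tau=\mathbf B_\tau$ for $\tau=0,\dots,k$.*

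In particular, the model is identifiable. The competing model does not have to satisfy Assumption 2 or 3.

### 2.3 Relation to Other Proofs

The difficulty lies in showing that a non-trivial orthogonal mixture preserves independence only for Gaussian variables. That statement, Lemma 2 below, is classical (see Comon, 1994), and our contribution concerns its proof. The easy steps around it follow Hyvärinen et al. (2010) for the lags and Shimizu et al. (2006) for the permutation. We prove these as well.

#### 2.3.1 The Darmois–Skitovich Theorem

The standard route takes finite differences of logarithms of characteristic functions and then applies theorems of Marcinkiewicz and Cramér, whose usual proofs use complex analysis. Forré (2026) gives a complete modern account of this theory, including LiNGAM.

#### 2.3.2 Diagonal Hessians

The simplest earlier proofs known to us use the fact that the logarithm of a product density has a diagonal Hessian (Lin, 1998; Theis, 2004; Hyvärinen et al., 2023). The short version in Hyvärinen et al. (2023, Section 3.2) assumes twice continuously differentiable log-densities. It therefore excludes Laplace, uniform and discrete disturbances, all of which Theorem 1 allows.

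The method can be transferred to characteristic functions, as the last two papers point out. One then takes a complex logarithm near the origin, differentiates it twice, and analyzes the resulting matrix identity. A further step is needed to pass from a neighbourhood of the origin to the whole line, because characteristic functions can vanish and are not in general determined locally. The proof below has none of these steps.

#### 2.3.3 Measures of Non-Gaussianity

The idea that mixing makes variables more Gaussian is the usual intuition for ICA (Hyvärinen and Oja, 2000). Laplante et al. (2026) and Jha et al. (2026) turn it into a proof through a *strict* inequality for the Wasserstein distance to the Gaussian. Strictness requires optimal transport maps and an analysis of the equality case. We need only a non-strict inequality, since our gain comes from shortening an interval.

#### 2.3.4 Classical Characterizations of the Gaussian Distribution

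Iterating a distributional equation towards the origin is an idea of Pólya (1923), who considered a single distribution reproduced by weighted sums of its own copies. For related characterizations, including proofs by the central limit theorem, see Gelbaum (1985), Quine (1993) and Bryc (1995). Using an orthogonal matrix together with its inverse has a precedent, as we recall them, in the cumulant arguments of Lancaster (1954, 1960), where moments of all orders must first be assumed or established. The quantity $m(R)$ below is a truncated form of the Fourier metric of Gabetta et al. (1995).

We apply Pólya's iteration to the disturbances of both models at once. We are not aware of an earlier identifiability proof for ICA, LiNGAM or SVAR models that proceeds this way, but we claim no novelty for the individual ingredients.

## 3. Why Mixed Disturbances Must Be Gaussian

The following lemma is the only place where non-Gaussianity enters.

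**Lemma 2** *Let $\mathbf Q$ be a square matrix, and let $\mathbf u$ and $\mathbf v=\mathbf Q\mathbf u$ each have independent standardized components. If at most one $u_i$ is Gaussian, then $\mathbf Q$ is a signed permutation matrix.*

**Proof:** Taking covariances gives $\mathbf Q\mathbf Q^T=\mathbf I$. An entry $\pm1$ is therefore the only non-zero entry in its row and column. Delete all such rows and columns, together with the corresponding components of $\mathbf v$ and $\mathbf u$. Suppose that something remains, and keep the same names for it. Then $\mathbf Q$ is orthogonal, its size is at least two, and $\rho=\max_{j,i}|q_{ji}|<1$.

Let $\mathcal Y$ consist of the remaining components of both $\mathbf u$ and $\mathbf v$. Since $\mathbf v=\mathbf Q\mathbf u$ and $\mathbf u=\mathbf Q^T\mathbf v$, every $y\in\mathcal Y$ has the form

$$y=\sum_l a_ly_l,\qquad y_l\in\mathcal Y\text{ independent},\quad \sum_l a_l^2=1,\quad |a_l|\le\rho. \tag{4}$$

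Put $g(s)=\exp(-s^2/2)$ and

$$m(R)=\max_{y\in\mathcal Y}\ \sup_{0<|s|\le R}\frac{|\varphi_y(s)-g(s)|}{s^2}.$$

By (1), $m(R)$ is finite and tends to zero as $R\to0$. For $|s|\le R$, (4) and (2) give

$$|\varphi_y(s)-g(s)|=\Big|\prod_l\varphi_{y_l}(a_ls)-\prod_l g(a_ls)\Big|\le\sum_l m(\rho R)\,a_l^2s^2=m(\rho R)\,s^2. \tag{5}$$

Hence, for every $R>0$,

$$m(R)\le m(\rho R)\le m(\rho^2R)\le\cdots\to0 .$$

So $\varphi_y=g$ for all $y\in\mathcal Y$, and at least two of the $u_i$ are Gaussian. This contradiction shows that nothing remains after the deletion. ∎

## 4. Identifiability of the Model

The rest of the proof of Theorem 1 is linear algebra. Write

$$\mathbf W=\mathbf I-\mathbf B_0,\qquad \mathbf L=(\mathbf B_1,\dots,\mathbf B_k),\qquad \mathbf M=\mathbf W^{-1}\mathbf L,$$

where $\mathbf W$ is invertible by Assumption 3. Stack $\mathbf x(t-1),\dots,\mathbf x(t-k)$ into a column $\mathbf z(t)$. Then (3) becomes

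$$\mathbf x(t)=\mathbf M\mathbf z(t)+\mathbf W^{-1}\mathbf e(t). \tag{6}$$

Define $\mathbf W'$ and $\mathbf L'$ in the same way for the competing model. Its disturbances are functions of its observations, so we may assume that the two processes coincide and that $\mathbf e'(t)=\mathbf W'\mathbf x(t)-\mathbf L'\mathbf z(t)$. Fix some $t>k$, and omit it where no confusion can arise.

### 4.1 Removing the Lagged Effects

The matrix $\boldsymbol\Gamma=E\{\mathbf z\mathbf z^T\}$ is invertible. Otherwise $\sum_{\tau=1}^k\mathbf c_\tau^T\mathbf x(t-\tau)=0$ almost surely for some vectors $\mathbf c_\tau$, not all zero. Take the smallest $\tau$ with $\mathbf c_\tau\ne\mathbf 0$. The covariance of the sum with $\mathbf e(t-\tau)$ is $\mathbf c_\tau^T\mathbf W^{-1}\operatorname{cov}(\mathbf e(t-\tau))\ne\mathbf 0$, a contradiction.

By (6),

$$\mathbf e'=(\mathbf W'\mathbf M-\mathbf L')\mathbf z+\mathbf W'\mathbf W^{-1}\mathbf e. \tag{7}$$

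Both $\mathbf e$ and $\mathbf e'$ are uncorrelated with $\mathbf z$, so $(\mathbf W'\mathbf M-\mathbf L')\boldsymbol\Gamma=\mathbf 0$. Therefore

$$\mathbf L'=\mathbf W'\mathbf M\qquad\text{and}\qquad\mathbf e'=\mathbf W'\mathbf W^{-1}\mathbf e. \tag{8}$$

### 4.2 Matching the Disturbances

Let $\mathbf S$ and $\mathbf S'$ be the diagonal matrices of the standard deviations of $\mathbf e$ and $\mathbf e'$. By (8), Lemma 2 applies to $\mathbf u=\mathbf S^{-1}\mathbf e$ and $\mathbf v=(\mathbf S')^{-1}\mathbf e'$. It shows that $(\mathbf S')^{-1}\mathbf W'\mathbf W^{-1}\mathbf S$ is a signed permutation matrix. Thus there are a permutation $\pi$ and scalars $d_j$ such that row $j$ of $\mathbf W'$ is $d_j$ times row $\pi(j)$ of $\mathbf W$.

### 4.3 Fixing the Order and Scale

Number the variables so that $\mathbf W$ is lower-triangular. The diagonal entry $w'_{jj}=d_jw_{\pi(j),j}$ is non-zero, so $\pi(j)\ge j$ for every $j$. The two sides have the same sum over $j$, so $\pi$ is the identity. Both matrices have unit diagonal, so every $d_j=1$.

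Hence $\mathbf W'=\mathbf W$, and (8) gives $\mathbf L'=\mathbf W\mathbf M=\mathbf L$. This proves Theorem 1. ∎

## 5. The Two-Stage Estimation Method

The same lemma gives consistency of the estimator of Hyvärinen et al. (2010), without assuming that LiNGAM estimation is consistent.

### 5.1 Definition

A consistency statement has to specify the ICA step. Let $D\ge0$ be any function of distributions on $\mathbb R^n$ that is continuous under weak convergence and vanishes exactly when the components are independent. We write $D(\mathbf y)$ for its value at the distribution of $\mathbf y$. By dominated convergence, one example is

$$D(\mathbf y)=\int\Big|E\{\exp(\mathrm i\,\mathbf s^T\mathbf y)\}-\prod_j\varphi_{y_j}(s_j)\Big|^2\exp(-\|\mathbf s\|^2)\,d\mathbf s .$$

Criteria of this type were studied by Eriksson and Koivunen (2003) and Chen and Bickel (2005). Given data up to time $T$, the method has four steps.

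1. Regress $\mathbf x(t)$ on $\mathbf z(t)$ by least squares, obtaining $\hat{\mathbf M}$ and residuals $\hat{\mathbf n}(t)$. Put $\hat{\mathbf C}=T^{-1}\sum_t\hat{\mathbf n}(t)\hat{\mathbf n}(t)^T$.
2. Let $D_T(\mathbf V)$ be the value of $D$ at the empirical distribution of the $\mathbf V\hat{\mathbf n}(t)$. Choose a global minimizer $\hat{\mathbf V}$ subject to $\mathbf V\hat{\mathbf C}\mathbf V^T=\mathbf I$. It exists by compactness whenever $\hat{\mathbf C}$ is invertible.
3. As in Shimizu et al. (2006), order the rows of $\hat{\mathbf V}$ to minimize $\sum_j1/|\hat v_{jj}|$, and divide each row by its diagonal entry. Call the result $\hat{\mathbf W}$.
4. Set $\hat{\mathbf B}_0=\mathbf I-\hat{\mathbf W}$ and $(\hat{\mathbf B}_1,\dots,\hat{\mathbf B}_k)=\hat{\mathbf W}\hat{\mathbf M}$.

### 5.2 Consistency Proof

The original argument leaves the sampling conditions implicit. We use stationarity and ergodicity, which hold, for example, for the stationary solution of a stable model with i.i.d. disturbance vectors.

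**Theorem 3** *If Assumptions 1–3 hold and $\mathbf x(t)$ is stationary and ergodic, then the estimates of Section 5.1 satisfy $\hat{\mathbf B}_\tau\to\mathbf B_\tau$ almost surely for $\tau=0,\dots,k$.*

**Proof:** By the ergodic theorem, almost surely the empirical distribution of $(\mathbf x(t),\mathbf z(t))$ converges weakly to the true one, and the sample second moments converge to the true ones. Fix such a realization, and put $\mathbf n=\mathbf W^{-1}\mathbf e$.

Since $E\{\mathbf x\mathbf z^T\}=\mathbf M\boldsymbol\Gamma$ with $\boldsymbol\Gamma$ invertible, we have $\hat{\mathbf M}\to\mathbf M$. Hence $\hat{\mathbf C}$ tends to the invertible matrix $\mathbf C=\operatorname{cov}(\mathbf n)$. By Slutsky's theorem, along any subsequence,

$$\mathbf V_T\to\mathbf V\quad\text{implies}\quad D_T(\mathbf V_T)\to D(\mathbf V\mathbf n). \tag{9}$$

The matrices $\mathbf S^{-1}\mathbf W\mathbf C^{1/2}\hat{\mathbf C}^{-1/2}$ satisfy the constraint in Step 2 and tend to $\mathbf S^{-1}\mathbf W$. As $D(\mathbf S^{-1}\mathbf e)=0$, minimality and (9) give $D_T(\hat{\mathbf V})\to0$.

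The constraint keeps $\hat{\mathbf V}$ bounded, so every subsequence has a further subsequence along which $\hat{\mathbf V}$ tends to some $\mathbf V$. By the constraint and (9), $\mathbf V\mathbf n$ has independent standardized components. By Lemma 2, $\mathbf V$ is obtained by permuting and rescaling the rows of $\mathbf W$. By the argument of Section 4.3, exactly one ordering of its rows has no zero on the diagonal, and normalizing that ordering gives $\mathbf W$.

In Step 3, the cost of this ordering stays bounded while all other costs tend to infinity. Thus $\hat{\mathbf W}\to\mathbf W$ along the further subsequence, and therefore along the whole sequence. Finally, $\hat{\mathbf W}\hat{\mathbf M}\to\mathbf W\mathbf M=\mathbf L$. ∎

The proof also covers any other ICA routine whose output is almost surely bounded, with every limit point making the components of $\mathbf V\mathbf n$ independent and standardized. We do not claim this property for local optimizers or for contrasts with a fixed nonlinearity.

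## 6. Remarks on the Interpretation

We add two comments, neither of which is needed for the theorems.

### 6.1 Connection to the Central Limit Theorem

A single mixing step does not make a variable Gaussian, which is why the appeal to the central limit theorem in ICA is usually informal. With two competing models, however, the mixing can go back and forth indefinitely. Applying (4) $p$ times, with fresh independent copies at each step, represents the distribution of $y$ by a standardized sum of independent terms with weights at most $\rho^p$. Inequality (5) is a direct proof of the central limit theorem for these sums.

### 6.2 Preservation of the Causal Ordering

The only numbered theorem in Hyvärinen et al. (2010) is a side result about the blocks $\mathbf M_\tau$ of $\mathbf M$. It says that, in an ordering that makes $\mathbf B_0$ lower-triangular, the lagged matrices $\mathbf B_\tau$ are all lower-triangular if and only if the $\mathbf M_\tau$ are. As those authors observe, this holds because $\mathbf B_\tau=\mathbf W\mathbf M_\tau$ and both $\mathbf W$ and $\mathbf W^{-1}$ are lower-triangular.

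## 7. Extension to Disturbances without Moments

We now go beyond the least-squares setting by reducing the general case to Lemma 2. The tail estimate in the reduction is a classical device (compare Lancaster, 1960; Bryc, 1995), and the corresponding result for ICA is known (see Forré, 2026).

**Theorem 4** *Theorem 1 remains true if, in both models, Assumption 1 is replaced by the following: for each $t$, the disturbances are mutually independent and non-constant, and their vector is independent of the past observations.*

**Proof:** We use one simple fact:

$(*)$ If $y$ and $y+r$ are each independent of $r$, then $r$ is constant.

Indeed, $\varphi_{y+r}=\varphi_y\varphi_r$ and $\varphi_y=\varphi_{y+r}\overline{\varphi_r}$. So $|\varphi_r|=1$ near the origin, which holds only for constants. In particular, a sum of independent variables is constant only if every term is.

*Lagged effects.* Applying $(*)$ to each component of (7) shows that $(\mathbf W'\mathbf M-\mathbf L')\mathbf z$ is constant. But no non-trivial combination $\sum_\tau\mathbf c_\tau^T\mathbf x(t-\tau)$ is constant: for the smallest $\tau$ with $\mathbf c_\tau\neq\mathbf 0$, it is the sum of the non-constant variable $\mathbf c_\tau^T\mathbf W^{-1}\mathbf e(t-\tau)$ and an independent term. Hence (8) holds. Write $\mathbf e'=\mathbf A\mathbf e$ with $\mathbf A=\mathbf W'\mathbf W^{-1}$. This matrix is invertible, because no non-trivial combination of the $e'_j$ vanishes.

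*Deletion.* Suppose that column $i$ of $\mathbf A$ has a single non-zero entry $a_{ji}$. Write $e'_j=a_{ji}e_i+r$, where $r$ is a combination of the $e_l$ with $l\ne i$. Deleting row $j$ and column $i$ leaves an invertible matrix, so $r$ is also a combination of the $e'_l$ with $l\neq j$. Thus $e_i$ and $e'_j$ are each independent of $r$. By $(*)$, $r$ is constant, so $a_{ji}$ is also the only non-zero entry in its row.

Delete that row and column, together with $e'_j$ and $e_i$, and repeat as long as possible. If nothing remains, $\mathbf W'=\mathbf A\mathbf W$ is obtained by permuting and rescaling the rows of $\mathbf W$, and Section 4.3 finishes the proof.

*Tails.* Otherwise, every column of the remaining matrix has at least two non-zero entries. For the remaining system, let $N=\max_i|e_i|$ and $G(s)=P(N>s)$. Let $a$ be the smallest non-zero $|a_{ji}|$, and put $b=\max_j\sum_i|a_{ji}|$ and $K=(b+1)/a>1$.

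Given $i$, choose $j\ne l$ with $a_{ji}a_{li}\neq0$. The pair $(e'_j-a_{ji}e_i,\ e'_l-a_{li}e_i)$ is independent of $e_i$. For large $s$, with probability at least $1/2$ both of its entries have modulus at most $s$. If this happens and $|e_i|>Ks$, then both $|e'_j|$ and $|e'_l|$ exceed $bs$. These two variables are independent and are at most $bN$, so

$$\tfrac12P(|e_i|>Ks)\le P(|e'_j|>bs)\,P(|e'_l|>bs)\le G(s)^2 .$$

Summing over $i$ gives $G(Ks)\le2nG(s)^2$. Since $G(s)\to0$, it follows that $G(Ks)\le K^{-3}G(s)$ for all large $s$. As $G$ is non-increasing, $G(s)=O(s^{-3})$.

All remaining disturbances therefore have finite variance. After they are centred and scaled, Lemma 2 shows that each remaining column has only one non-zero entry, a contradiction. ∎

## 8. Conclusion

We proved that an SVAR model with acyclic instantaneous effects and independent disturbances, at most one of them Gaussian, is identifiable. With finite variances, the proof consists of a regression on the past, the inequality $m(R)\le m(\rho R)$, and an inspection of the diagonal of a triangular matrix. The same lemma gives consistency of two-stage estimation for stationary ergodic data when the ICA step globally minimizes a continuous dependence measure. It also gives identifiability without moments when the disturbances are independent of the past.
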